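\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\DI}{\Delta_{\mathrm{I}}}
\newcommand{\NIIR}{\Delta_{\text{NIIR}}}
\newcommand{\NFR}{\Delta_{\text{NFR}}}

\begin{document}

\title{Status updates with two-layer HARQ:\\ the price of fixed redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much age of information is lost when an update of $K=k_pk_s$ symbols crosses an erasure channel as $k_p$ packets with fixed redundancy (FR) rather than with infinite incremental redundancy (IIR). All codes are ideal. For i.i.d.\ erasures and the blocking queue of Najm, Yates and Soljanin, the best codeword length loses a factor of at most $2$, and the worst-case factor tends to $1.716\ldots$ as $k_p$ grows. We then allow arbitrary erasure processes, assuming that updates are generated at will, that $k_s\ge2$, and that the IIR age stays at most $yK$ for some $y\ge10$. A constant codeword length can now lose a factor of order $y$. Suppose instead that the time window of each codeword is chosen freely but fixed when it opens, and that at most $D\le k_p$ windows overlap. We prove that the best worst-case factor is $\Theta(\min\{k_p/D,\log y\})$ if only deliveries are acknowledged, and $\Theta(1+\min\{k_p,\log y\}/D)$ with feedback on every symbol. The lower bounds cover schemes that know the channel law and may preempt. The matching randomized schemes know nothing about the channel and never preempt.
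\end{abstract}

\section{Introduction}
\label{sec:intro}

Work on status updates, starting with \cite{KYG}, measures the freshness of a monitor by the age $\Delta(t)=t-u(t)$, where $u(t)$ is the generation time of the newest update delivered by time $t$. The usual figure of merit is the average age
\begin{equation}
\Delta=\limsup_{\tau\to\infty}\frac1\tau\,\E\int_0^\tau\Delta(t)\,\mathrm{d}t .
\end{equation}

Najm, Yates and Soljanin \cite{NYS} computed this quantity for two hybrid ARQ (HARQ) protocols from \cite{HS}, on a channel that erases symbols independently with probability $\delta$. With infinite incremental redundancy (IIR), an update is sent until $K$ symbols have got through. With fixed redundancy (FR), a rateless outer code produces packets of $k_s$ symbols, each packet is sent as an MDS codeword of length $n_s$, and $k_p=K/k_s$ decoded packets deliver the update. They concluded that IIR has the smaller age and that FR has a best length $n_s$. Their comparison does not say how large the gap can be, or how much of it a better FR design can remove.

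In this paper we answer both questions. In the blocking model of \cite{NYS}, the best $n_s$ is always within a factor $2$ of IIR, and the worst case over $\delta$ and $k_s$ is $\kappa+O(1/k_p)$ with $\kappa=1.716\ldots$. Our main result concerns erasures with memory, where no constant bound exists. We take updates generated at will, $k_s\ge2$, and all channels on which the IIR age never exceeds $yK$, where $y\ge10$. An FR scheme may vary its codeword lengths and keep up to $D\le k_p$ codewords open, but it must fix the end of a codeword when the codeword starts. The worst-case ratio of the best FR age to the IIR age is then as follows, with absolute implied constants.

\begin{center}
\begin{tabular}{ll}
\hline
FR design & Worst-case ratio\\
\hline
constant $n_s$, as in \cite{NYS} & $\Omega(y)$\\
variable, deliveries acknowledged & $\Theta(\min\{k_p/D,\log y\})$\\
variable, symbol feedback & $\Theta(1+\min\{k_p,\log y\}/D)$\\
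\hline
\end{tabular}
\end{center}

So the loss of the FR protocol can be cut from at least linear to logarithmic in $y$, without any knowledge of the channel. For large $k_p$, neither symbol feedback alone nor interleaving alone reduces the order of the remaining loss, while the two together divide it by $D$ until it is constant. The loss comes from fixing the end of a codeword in advance. Indeed, a transmitter that ends each codeword as soon as it is decodable has exactly the IIR age, with one open codeword.

The closest earlier result besides \cite{NYS} is in \cite{YNSZ}: for i.i.d.\ erasures and one codeword per update, tuned FR matches IIR to first order as $K\to\infty$. HARQ block lengths are optimized for age under given channel statistics in \cite{ABSP,AW,LWJZZ}, and preemption of IIR under i.i.d.\ erasures is optimized in \cite{FY}. The division of redundancy between the two coding layers has been studied for objectives other than age in \cite{HS,CW}. Arbitrary erasure patterns appear in \cite{BBS}, for the scheduling of one-slot packets to several users. We know of no earlier tight worst-case comparison of the ages of two-layer FR and IIR. Spreading effort over dyadic time scales at a logarithmic cost, and showing that cost necessary by hiding the right scale, are familiar from restart strategies \cite{LSZ} and from the classify-and-randomly-select method \cite{ABFR}. We use these ideas in Lemma~\ref{lem:dyadic} and Theorem~\ref{thm:ack}. A single hidden scale can be learned through symbol feedback, so Theorem~\ref{thm:sym} uses a different channel.

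We start with the memoryless channel in Section~\ref{sec:iid}, and show in Section~\ref{sec:const} that a constant length fails on general channels. Section~\ref{sec:lower} proves the lower bounds for variable lengths, and Section~\ref{sec:upper} constructs schemes that meet them. Section~\ref{sec:num} gives some numerical values.

\section{Preliminaries}
\label{sec:prelim}

One symbol is sent in each slot $[t,t+1)$, $t=0,1,\dots$, and $\Delta(0)=0$. A \emph{channel} is a probability law on erasure patterns, possibly concentrated on one pattern. The pattern does not depend on the transmitter's actions or random choices. Codes are ideal, as in \cite{NYS}, and the receiver knows which codeword each symbol belongs to.

Outside the memoryless case we assume $k_s\ge2$, $1\le D\le k_p$ and $y\ge10$, and a fresh update can be generated at the start of any slot. This corresponds to arrival rate $\lambda\to\infty$, which is optimal for both blocking systems of \cite{NYS}.

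Our benchmark is IIR without preemption. It delivers an update at every $K$th unerased slot and immediately generates the next one. We write $\DI(t)$ for its age and $\NIIR$ for its average age. Note that $\min\{t,K\}\le\DI(t)\le t$. Let $\mathcal C_y$ be the class of channels on which $\DI(t)\le yK$ for all $t$, almost surely.

An \emph{FR scheme of depth $D$} is a causal, possibly randomized, scheme that obeys the following rules.
\begin{enumerate}
\item Each codeword has a \emph{window} $[s,e)$ of slots, and $e$ is fixed at time $s$. The codeword carries one packet of one update generated by time $s$.
\item Each slot lies in at most $D$ windows and is given to at most one of the corresponding codewords.
\item A packet is decoded at time $e$ if at least $k_s$ of its slots are unerased, and is lost otherwise. An update is delivered when $k_p$ of its packets have been decoded.
\end{enumerate}
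The scheme may idle, and may store, preempt and resume updates. With \emph{delivery feedback}, the transmitter learns only of deliveries. With \emph{symbol feedback}, it learns the state of every slot at the end of that slot, and may use this both to choose new windows and to share slots among the open codewords. The FR protocol of \cite{NYS} has depth $1$, delivery feedback, and consecutive windows of length $n_s$. Its average age without preemption is denoted by $\NFR$.

For each kind of feedback, the \emph{price of fixed redundancy} is
\begin{equation}
\label{eq:price}
\rho=\sup_{\text{channels in }\mathcal C_y}\ \inf_{\text{FR schemes of depth }D}\ \frac{\Delta}{\NIIR}.
\end{equation}
The scheme in \eqref{eq:price} may depend on the channel law.

\begin{lemma}
\label{lem:iir}
Let $0\le s\le t$. If $[s,t]$ contains fewer than $K$ unerased slots, then $\DI(t)\ge t-s$. If it contains at least $2K$, then $\DI(t)\le t-s$.
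\end{lemma}
\begin{proof}
In the first case, no update generated after $s$ is delivered by $t$. In the second, one of the first $K$ unerased slots completes an update. The next update is generated then and needs only $K$ more.
\end{proof}

\begin{lemma}
\label{lem:rate}
Suppose that, for every integer $r\ge1$, a scheme makes at most $\nu r$ deliveries in $[0,rL]$ in expectation. Then $\Delta\ge L/(2\nu)$.
\end{lemma}
\begin{proof}
If there are $V$ deliveries, they cut $[0,rL]$ into at most $V+1$ intervals. On each interval the age is at least the time since its start, so the area under the age is at least $(rL)^2/(2(V+1))$. Apply Jensen's inequality and let $r\to\infty$.
\end{proof}

\section{FR over the memoryless channel}
\label{sec:iid}

In this section erasures are i.i.d.\ with probability $\delta=1-p$, and updates arrive at Poisson rate $\lambda$ to an M/G/1/1 queue with blocking. Let the service time $S$ have squared coefficient of variation $C_S$, and put $\beta=\lambda\E(S)/(1+\lambda\E(S))$. Then \cite[Theorem~1]{NYS} can be written as
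\begin{equation}
\label{eq:nys}
\Delta=\frac{3+C_S}{2}\,\E(S)+\frac1\lambda\left(1-\frac{1+C_S}{2}\,\beta\right),
\end{equation}
where the last term is zero for $\lambda=\infty$. For IIR, $\E(S)=K/p$ and $C_S=\delta/K$. For FR with $n_s=n$,
\[
\E(S)=\frac{nk_p}{P_n},\qquad C_S=\frac{1-P_n}{k_p},
\]
where $P_n=\Prob(\mathrm{Bin}(n,p)\ge k_s)$.

Let $\pi_k(t)=\Prob(\mathrm{Poisson}(t)\ge k)$ and
\begin{equation}
\kappa=\min_{t>0}\frac{t}{3\pi_3(t)}=1.7164\ldots
\end{equation}
The minimizer is $t_3=3.383\ldots$, the only positive root of $e^t=1+t+t^2/2+t^3/2$. The number $3\kappa$ is also the threshold for the $4$-core of a random graph \cite{PSW}.

\begin{lemma}
\label{lem:poisson}
For every $k\ge2$ there is a $t>0$ with $t/(k\pi_k(t))\le\kappa$ and $\pi_k(t)\ge0.53$.
\end{lemma}
\begin{proof}
For $k=2$ take $t=1.8$, where $\pi_2(t)=0.537\ldots$. For $k=3$ take $t_3$, where $\pi_3(t_3)=0.657\ldots$. For $k\ge4$ take $t=5k/4$. Since $\pi_4(5)>0.734$ and $1.25/0.734<\kappa$, it suffices to show that $\pi_k(5k/4)$ increases with $k\ge4$. With $f(u)=u^ke^{-u}/k!$,
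\[
\pi_{k+1}(t+\tfrac54)-\pi_k(t)=\int_0^{5/4}f(t+v)\,\mathrm{d}v-f(t).
\]
For $0\le v\le5/4$, concavity gives $\ln(1+v/5)\ge\frac{4v}{5}\ln\frac54$. Hence
\begin{align*}
\frac{f(t+v)}{f(t)}&=\Big(1+\frac{4v}{5k}\Big)^ke^{-v}\ge\Big(1+\frac v5\Big)^4e^{-v}\\
&\ge e^{-0.3v}\ge1-0.3v .
\end{align*}
The last expression integrates to more than $1$ over $[0,5/4]$.
\end{proof}

\begin{thm}
\label{thm:iid}
For the M/G/1/1 blocking system with i.i.d.\ erasures, and all $\lambda\in(0,\infty]$, $\delta\in[0,1)$ and $k_s,k_p\ge1$,
\begin{equation}
\label{eq:iidup}
\min_{n_s}\frac{\NFR}{\NIIR}\le\min\left\{2,\ \kappa\Big(1+\frac1{6k_p}\Big)\right\}.
\end{equation}
Moreover, for $k_s=3$ and every $\lambda$ and $k_p$,
\begin{equation}
\label{eq:iidlow}
\liminf_{\delta\to1}\ \min_{n_s}\frac{\NFR}{\NIIR}\ge\kappa\,\frac{9k_p}{9k_p+1}.
\end{equation}
\end{thm}
\begin{proof}
If $k_s=1$, then FR with $n_s=1$ is IIR. Let $k_s\ge2$ and first take $\lambda=\infty$. By \eqref{eq:nys}, $\NFR=n/(2\phi(P_n))$, where $\phi(P)=P/(3k_p+1-P)$ is convex on $[0,1]$. Let $a$ be the minimum of this age over $n$. Then $n\ge2a\phi(P_n)$ for every integer $n\ge0$.

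Average this inequality over a Poisson-distributed $n$ with mean $t/p$. By thinning, $P_n$ averages to $\pi=\pi_{k_s}(t)$, so Jensen's inequality gives $t/p\ge2a\phi(\pi)$. Since $\NIIR\ge3K/(2p)$,
\begin{equation}
\label{eq:poissonized}
\frac{a}{\NIIR}\le\frac{t}{k_s\pi}\Big(1+\frac{1-\pi}{3k_p}\Big).
\end{equation}
By Lemma~\ref{lem:poisson}, the right side can be made at most $\kappa(1+0.47/(3k_p))$. This proves \eqref{eq:iidup} for $\lambda=\infty$.

For finite $\lambda$, keep the same $n$ and compare the last terms of \eqref{eq:nys}. Let $\beta$ denote the value for IIR. Markov's inequality gives $P_n\le np/k_s$, so the value for FR is at least $\beta$. The last term for FR is therefore at most $(1-\beta/2)/\lambda$. As $\beta\le1$, the last term for IIR is at least $(1-\delta/K)(1-\beta/2)/\lambda$. Their ratio is at most $2$ if $k_p=1$ and at most $4/3$ if $k_p\ge2$. Since $7\kappa/6>2$, this is within the bound \eqref{eq:iidup} in both cases.

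Now let $k_s=3$. The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $np^2$, so $P_n/(np)\le1/(3\kappa)+p$ for all $n$. By \eqref{eq:nys},
\[
\NFR\ge\frac{3k_p}{2p\,(1/(3\kappa)+p)},\qquad
\NIIR\le\frac{9k_p+1}{2p}+\frac1\lambda .
\]
Letting $p\to0$ gives \eqref{eq:iidlow}.
\end{proof}

\section{FR with constant length over general channels}
\label{sec:const}

We return to the setting of Section~\ref{sec:prelim}. Tuning $n_s$ is no longer enough, even if the whole erasure pattern is known.

\begin{thm}
\label{thm:const}
For $k_s\ge2$, $k_p\ge1$ and $y\ge10$, there is a periodic pattern in $\mathcal C_y$ on which $\NFR\ge(y/72)\NIIR$ for every $n_s$.
\end{thm}
\begin{proof}
Let $g=\lfloor y/3\rfloor\ge y/4$, and let $A\ge3K$ be a large multiple of $g$. A period consists of a slow stretch of $A$ slots, in which every $g$th slot is unerased, followed by $gA$ unerased slots.

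By Lemma~\ref{lem:iir}, $\DI(t)\le3Kg\le yK$ always. Also $\DI(t)\le3K$ outside the slow stretches and the $3K$ slots that follow each of them. Hence
\[
\NIIR\le3K+3Kg\,\frac{A+3K}{(g+1)A}\le9K .
\]
If $n_s>(k_s-1)g$, every service time is at least $n_sk_p\ge Kg/2$, so $\NFR\ge Kg/2$. Otherwise no codeword inside a slow stretch is decoded, and
\[
\NFR\ge\frac{(A-k_sg)^2}{2(g+1)A},
\]
which also exceeds $Kg/2$ for large $A$. In both cases the ratio is at least $g/18$.
\end{proof}

\section{Lower bounds for FR with variable length}
\label{sec:lower}

Let $J=\lfloor\log_2(y/5)\rfloor\ge1$. Both channels below consist of independent, identically distributed periods of a fixed length $L$.

\subsection{Symbol feedback}

We build a channel on which the unerased slots come ever closer together. A window that is long enough to collect a packet then has a good chance of covering all the remaining unerased slots of the period, which wastes them.

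A \emph{run} is a sequence of slots of which exactly the last $k_s-1$ are unerased. A period of the \emph{cascade channel} has length $L=2^Jk_s$. It opens with a run of $k_s$ slots, which we label $J$. Then, for $z=J-1,\dots,0$ in this order, an independent fair coin decides whether to append a run of $2^zk_s$ slots, labelled $z$. The remaining slots of the period are erased.

\begin{lemma}
\label{lem:cascade}
On the cascade channel, an FR scheme of depth $D$ with symbol feedback decodes at most $2Dr$ packets in $[0,rL]$ in expectation.
\end{lemma}
\begin{proof}
Attach a codeword with window $[s,e)$ to the first run whose end $c$ satisfies $s<c<e$, if there is one. A decoded codeword needs unerased slots from two runs. So it is attached to some run, and its window contains an unerased slot after $c$.

Fix a period and let $b$ be the end of its last run. Call a codeword attached to a run of this period \emph{long} if $e>b$. The windows of all long codewords contain the slot $[b,b+1)$, so there are at most $D$ of them. We show that, in expectation, the decoded codewords that are not long are no more numerous than the long ones.

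Fix a label $z_0$. Condition on the scheme's randomness, the earlier periods, and the coins with labels at least $z_0$, and suppose that run $z_0$ is present. This determines its end $c$, the codewords attached to it, and their windows. The coins with labels below $z_0$ remain fair and independent. If $z_0=0$, then $c=b$ and all these codewords are long.

Otherwise take one such codeword, and let $z^*$ be the largest $z\in\{0,\dots,z_0-1\}$ with
\begin{equation}
\label{eq:reach}
e-c>(2^z-1)k_s .
\end{equation}
It exists because $e>c$. If no run with label in $[z^*,z_0)$ is present, then $b-c\le(2^{z^*}-1)k_s<e-c$. So the codeword is long with probability at least $2^{-(z_0-z^*)}$.

Suppose the codeword is decoded and is not long. Then its window reaches an unerased slot of the next run of the period, so the label $Z$ of that run satisfies \eqref{eq:reach}, and $Z\le z^*$. But $Z<z^*$ would make the codeword long. Hence $Z=z^*$, and this event has probability exactly $2^{-(z_0-z^*)}$.

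Summing over the codewords and over $z_0$ proves the comparison. At most $2D$ decoded codewords are therefore attached to each period in expectation.
\end{proof}

\begin{thm}
\label{thm:sym}
Let $k_s\ge2$ and $y\ge10$. The cascade channel is in $\mathcal C_y$, and on it every FR scheme of depth $D$ with symbol feedback satisfies
\begin{equation}
\frac{\Delta}{\NIIR}\ge\frac{\min\{k_p,J\}}{44D}.
\end{equation}
\end{thm}
\begin{proof}
Each delivery uses $k_p$ decoded packets, so Lemmas~\ref{lem:rate} and~\ref{lem:cascade} give $\Delta\ge k_pL/(4D)$.

Since $k_s-1\ge k_s/2$, any $4k_p$ runs contain at least $2K$ unerased slots. Looking back from time $t$, let $N$ be the number of completed periods needed to collect $4k_p$ runs, where we add independent fictitious periods before time $0$. Lemma~\ref{lem:iir} and $\DI(t)\le t$ give $\DI(t)\le(N+1)L$.

Every period has a run, so $N\le4k_p$ and $\DI(t)\le5\cdot2^JK\le yK$. A period has at most $J+1$ runs, and $1+J/2$ on average. By Wald's identity, $(1+J/2)\E(N)\le4k_p+J$. Hence $\NIIR\le(3+8k_p/J)L$, and the ratio is at least $1/(4D(3/k_p+8/J))$.
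\end{proof}

\subsection{Delivery feedback}

With delivery feedback, the logarithmic term is not divided by $D$.

\begin{thm}
\label{thm:ack}
Let $k_s,k_p\ge2$ and $y\ge10$. There is a channel in $\mathcal C_y$ on which every FR scheme of depth $D$ with delivery feedback satisfies
\begin{equation}
\frac{\Delta}{\NIIR}\ge\frac{\min\{k_p/D,\,J\}}{140}.
\end{equation}
\end{thm}
\begin{proof}
Let $B=\lfloor k_p/2\rfloor\ge k_p/3$ and $L=2^Jk_sB$. In each period, draw $z$ uniformly from $\{1,\dots,J\}$. Cut the period into intervals of length $2^zk_sB$ and choose one of them uniformly as the \emph{burst}. Cut the burst into groups of $2^z$ slots. One slot in each group, chosen uniformly and independently, is unerased. All other slots of the period are erased.

Each period has $k_sB\ge K/3$ unerased slots. By Lemma~\ref{lem:iir}, $\DI(t)\le7L\le yK$ for all $t$.

The window of a decoded codeword meets a burst. At most $2D$ windows meet a given burst without lying inside it, since each contains its first or last slot. It remains to count the decoded codewords inside the burst.

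Condition on the scheme's randomness and on the earlier periods. Until the first delivery of the period, the transmitter follows a fixed schedule, namely the one it would follow if no delivery occurred. Take a codeword of this schedule that has $n\ge1$ slots and whose window lies in the period. Put $x_z=n/(2^zk_s)$. Given $z$, the burst contains the window with probability at most $2^zk_sB/L=Bn/(Lx_z)$. If it does, the number $X$ of unerased slots of the codeword is a sum of independent Bernoulli variables with mean $k_sx_z$, and
\[
\Prob(X\ge k_s)\le\frac{\E(X(X-1))}{k_s(k_s-1)}\le2x_z^2 .
\]
The probability that the codeword lies inside the burst and is decoded is therefore at most
\[
\frac{Bn}{LJ}\sum_{z=1}^J\min\Big\{\frac1{x_z},\,2x_z\Big\}\le\frac{6Bn}{LJ}.
\]
Here we split the sum at $x_z=1/\sqrt2$ into two geometric series, each at most $2\sqrt2$. The values of $n$ add up to at most $L$. So, in expectation, at most $6B/J$ codewords inside the burst are decoded up to and including the first delivery.

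After that delivery, if there is one, at most $B$ more are decoded inside the burst. The number $V$ of deliveries in $r$ periods thus satisfies
\[
k_p\E(V)\le(2D+6B/J)\,r+B\,\E(V).
\]
As $B\le k_p/2$, we get $\E(V)\le(4D/k_p+6/J)r$. Lemma~\ref{lem:rate} gives $\Delta\ge L\min\{k_p/D,J\}/20$, while $\NIIR\le7L$.
\end{proof}

\section{Order-optimal FR with variable length}
\label{sec:upper}

We treat both kinds of feedback together. Put $d=1$ for delivery feedback and $d=D$ for symbol feedback, and define
\begin{equation}
\label{eq:gamma}
\Gamma(x)=1+\min\Big\{\frac{k_p}{D},\ \frac{\log_2(2+x)}{d}\Big\},\qquad x\ge0 .
\end{equation}

\subsection{Filling a frame}

A \emph{frame of order $j\ge1$} is an interval of $2^jK$ slots. It is \emph{rich} if at least $2K$ of them are unerased, and \emph{poor} otherwise. We give two ways to fill a frame with codewords. In both lemmas the erasure pattern is fixed, and $X$ is the number of packets decoded in the frame.

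The \emph{interleaved rule} opens $D$ codewords whose window is the whole frame. It gives each slot to one of them, uniformly and independently.

\begin{lemma}
\label{lem:inter}
In a rich frame, the interleaved rule gives $\E(\min\{X,k_p\})\ge D/2$.
\end{lemma}
\begin{proof}
Each codeword receives a binomial number of unerased slots, with mean $\mu\ge2K/D\ge2k_s\ge4$. By Cantelli's inequality, this number is below $\mu/2$ with probability at most $\mu/(\mu+\mu^2/4)\le1/2$. Finally, $X\le D\le k_p$.
\end{proof}

The \emph{dyadic rule} cuts the frame into $k_p$ intervals of length $2^jk_s$ and halves them repeatedly. The intervals of length $2^ik_s$ form level $i$, for $0\le i\le j$. Let $q=\lceil(j+1)/d\rceil$. The rule picks a residue class modulo $q$ uniformly at random and selects the levels in that class, of which there are at most $d$. Every interval at a selected level is the window of a codeword. Each slot goes to the longest codeword that covers it and has so far received fewer than $k_s$ unerased slots, if there is one.

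When $d=1$ only one level is selected. The transmitter can then give each codeword its whole window. This decodes the same packets and needs no symbol feedback.

\begin{lemma}
\label{lem:dyadic}
In a rich frame of order $j$, the dyadic rule gives $\E(\min\{X,k_p\})\ge k_p/(2q)$.
\end{lemma}
\begin{proof}
View the unerased slots as passing down from level $j$. A selected interval keeps the first $k_s$ that reach it, or all of them if there are fewer, and passes the rest to its two halves. An unselected interval passes everything. A codeword is decoded exactly when its interval keeps $k_s$ slots.

Suppose first that all levels were selected, and let $H$ be the number of decoded intervals. An interval of level $0$ has only $k_s$ slots, so every unerased slot is kept somewhere. An undecoded interval passes nothing. So an interval that keeps a slot is either at level $j$ or is a half of a decoded interval. This gives $2K\le k_s(k_p+2H)$, that is, $H\ge k_p/2$.

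Selecting fewer levels can only enlarge the set of slots that reach an interval. This follows by induction from level $j$, because removing the first $k_s$ elements from each of two nested sets leaves them nested. Hence each of the $H$ intervals is still decoded whenever its level is selected. The values of $X$ for the $q$ residue classes thus add up to at least $H$, and the values of $\min\{X,k_p\}$ add up to at least $\min\{H,k_p\}\ge k_p/2$.
\end{proof}

\subsection{Average age calculation}

Let
\[
M_j=2\left\lceil\min\Big\{\frac{k_p}{D},\frac{j+1}{d}\Big\}\right\rceil .
\]
In a frame of order $j$ we use the interleaved rule if $k_p/D\le(j+1)/d$, and the dyadic rule otherwise. Each frame uses fresh randomness. By Lemmas~\ref{lem:inter} and~\ref{lem:dyadic}, every rich frame of order $j$ satisfies
\begin{equation}
\label{eq:frame}
\E(\min\{X,k_p\})\ge k_p/M_j .
\end{equation}

The \emph{multiscale scheme} sends each update in phases $j=1,2,\dots$, where phase $j$ consists of $16M_j$ frames of order $j$. Once the update is delivered, the scheme finishes the current frame, generates a new update, and returns to phase $1$. It has depth at most $D$, never preempts, and uses neither $y$ nor the channel law.

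\begin{thm}
\label{thm:upper}
There is an absolute constant $C$ such that, for $k_s\ge2$, $1\le D\le k_p$, every erasure pattern and every $\tau>0$, the multiscale scheme satisfies
\begin{equation}
\label{eq:upper}
\E\int_0^\tau\!\Delta(t)\,\mathrm{d}t\le C\int_0^\tau\!\DI(t)\,\Gamma\Big(\frac{\DI(t)}{K}\Big)\mathrm{d}t+CK^2 .
\end{equation}
\end{thm}
\begin{proof}
Write $G(t)$ for the integrand on the right. The full length of phase $j$ is $T_j=16M_j2^jK$. We have $T_1\le128K$ and $2T_j\le T_{j+1}\le4T_j$. Let $U$ be the sum of the squared full lengths of all phases that start before $\tau$. For fixed $\tau$, this random variable is bounded.

Let $Y_i$ be the time spent on update $i$ before $\tau$, with $Y_0=0$. Each update is delivered by the time the next is generated. Also, $Y_i$ is at most twice the full length of the last phase of update $i$ that starts before $\tau$. Therefore
\begin{equation}
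\label{eq:area}
\int_0^\tau\!\Delta(t)\,\mathrm{d}t\le\sum_i\Big(Y_{i-1}Y_i+\frac{Y_i^2}{2}\Big)\le\frac32\sum_iY_i^2\le6U .
\end{equation}

Call a phase \emph{good} if at least half of its planned frames are rich, and \emph{bad} otherwise. Since the pattern is fixed, this is determined when the phase starts. A phase \emph{fails} if it ends with the update undelivered.

Condition on the history at the start of a good phase. Let $W$ be the sum of $\min\{X,k_p\}/k_p$ over its rich frames, as if all of them were sent. The terms are independent and lie in $[0,1]$, and $\E(W)\ge8$ by \eqref{eq:frame}. Failure implies $W<1$. Using $e^{-w}\le1-(1-e^{-1})w$ on $[0,1]$,
\[
\Prob(W<1)\le e\,\E(e^{-W})\le e^{1-8(1-e^{-1})}<\frac1{32}.
\]

Every update occupies at least one frame, so first phases contribute at most $U_1=(\tau/(2K)+1)(128K)^2$ to $U$. Every other phase follows a failed phase and is at most four times as long. Let $U_b$ be the sum of the squared lengths of the bad phases that fail before $\tau$. Then
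\[
\E(U)\le U_1+16\,\E(U_b)+\frac{16}{32}\,\E(U),
\]
and so
\begin{equation}
\label{eq:U}
\E(U)\le2U_1+32\,\E(U_b).
\end{equation}

To bound $U_b$, take a poor frame of length $n=2^jK$. One of its halves has fewer than $K$ unerased slots. By Lemma~\ref{lem:iir}, $\DI(t)\ge n/4$ during the last $n/4$ time units of that half. Since $\log_2(2+2^{j-2})\ge\max\{1,j-2\}\ge(j+1)/4$, we have $\Gamma(2^{j-2})\ge M_j/8$. So $G$ integrates to at least $n^2M_j/128$ over the frame.

A bad phase has more than $8M_j$ poor frames, so $G$ integrates to at least $n^2M_j^2/16=2^{-12}T_j^2$ over it. Failed phases are sent in full and are disjoint. Hence $U_b\le2^{12}\int_0^\tau G(t)\,\mathrm{d}t$.

Finally, $G(t)\ge K$ for $t\ge K$, so $K\tau\le\int_0^\tau G(t)\,\mathrm{d}t+K^2$, which bounds $U_1$. Substituting both bounds in \eqref{eq:U} and \eqref{eq:area} gives \eqref{eq:upper}.
\end{proof}

We can now determine the price \eqref{eq:price}.

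\begin{thm}
\label{thm:main}
Let updates be generated at will, and let $k_s\ge2$, $1\le D\le k_p$ and $y\ge10$. With delivery feedback,
\begin{equation}
\rho=\Theta\big(\min\{k_p/D,\ \log y\}\big).
\end{equation}
With symbol feedback,
\begin{equation}
\rho=\Theta\big(1+\min\{k_p,\ \log y\}/D\big).
\end{equation}
The implied constants are absolute, and the multiscale scheme meets the upper bounds on every channel in $\mathcal C_y$.
\end{thm}
\begin{proof}
Both statements say that $\rho=\Theta(\Gamma(y))$. On a channel in $\mathcal C_y$, averaging \eqref{eq:upper} over the pattern gives $\Delta\le C\,\Gamma(y)\NIIR$.

The channel without erasures is in $\mathcal C_y$. On it $\NIIR=3K/2$ and every FR scheme has $\Delta\ge K$, so $\rho\ge2/3$. This accounts for the term $1$ in \eqref{eq:gamma}, and settles the case $k_p=1$. The other term follows from Theorems~\ref{thm:sym} and~\ref{thm:ack}, because $\log_2(2+y)\le J+4\le5J$.
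\end{proof}

\section{Numerical results}
\label{sec:num}

For i.i.d.\ erasures, \eqref{eq:poissonized} and the argument for \eqref{eq:iidlow} apply to every $k_s$. At $\lambda=\infty$, as $\delta\to1$ and then $k_p\to\infty$, the ratio of the best FR age to the IIR age therefore tends to $\inf_t t/(k_s\pi_{k_s}(t))$. The first values are:
\begin{center}
\begin{tabular}{c|cccccc}
$k_s$ & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
ratio & 1 & 1.675 & 1.716 & 1.700 & 1.673 & 1.646
\end{tabular}
\end{center}
In the experiments of \cite{NYS}, cutting an update into smaller packets raises the age. In this limit the trend reverses below three symbols per packet.

On the cascade channel with $k_s=20$ and $J=16$, a period contains $171$ unerased slots on average, which is the content of $8.55$ packets. By Lemma~\ref{lem:cascade}, no FR scheme of depth $1$ decodes more than $2$ packets per period on average, even though it sees every past erasure.

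\section{Conclusion}

We bounded the age lost by two-layer FR relative to IIR, assuming ideal codes. In the blocking system of \cite{NYS} with i.i.d.\ erasures, the loss is at most a factor $2$, and its worst case tends to $1.716\ldots$ for updates with many packets. On general channels, with $k_s\ge2$ and updates generated at will, a constant codeword length has no bounded guarantee. For variable lengths we determined the order of the loss in terms of the number of packets, the number of open codewords, the feedback and the peak IIR age. The constants in Theorem~\ref{thm:main} are far apart and we have not tried to optimize them. Their sharp values remain open.

\begin{thebibliography}{99}

\bibitem{KYG} S.~Kaul, R.~D. Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{NYS} E.~Najm, R.~Yates, and E.~Soljanin, ``Status updates through M/G/1/1 queues with HARQ,'' in \emph{Proc. IEEE ISIT}, 2017, pp. 131--135, arXiv:1704.03937.

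\bibitem{HS} M.~Heindlmaier and E.~Soljanin, ``Isn't hybrid ARQ sufficient?'' in \emph{Proc. Allerton Conf.}, 2014, pp. 563--568.

\bibitem{YNSZ} R.~D. Yates, E.~Najm, E.~Soljanin, and J.~Zhong, ``Timely updates over an erasure channel,'' in \emph{Proc. IEEE ISIT}, 2017, pp. 316--320, arXiv:1704.04155.

\bibitem{ABSP} A.~Arafa, K.~Banawan, K.~G. Seddik, and H.~V. Poor, ``On timely channel coding with hybrid ARQ,'' arXiv:1905.03238, 2019.

\bibitem{AW} A.~Arafa and R.~D. Wesel, ``Timely transmissions using optimized variable length coding,'' arXiv:2102.07756, 2021.

\bibitem{LWJZZ} A.~Li, S.~Wu, J.~Jiao, N.~Zhang, and Q.~Zhang, ``Age of information with hybrid-ARQ: A unified explicit result,'' arXiv:2204.01257, 2022.

\bibitem{FY} S.~Feng and J.~Yang, ``Age-optimal transmission of rateless codes in an erasure channel,'' arXiv:1904.13048, 2019.

\bibitem{CW} T.~A. Courtade and R.~D. Wesel, ``Optimal allocation of redundancy between packet-level erasure coding and physical-layer channel coding in fading channels,'' \emph{IEEE Trans. Commun.}, vol.~59, no.~8, 2011.

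\bibitem{BBS} S.~Banerjee, R.~Bhattacharjee, and A.~Sinha, ``Fundamental limits of age-of-information in stationary and non-stationary environments,'' arXiv:2001.05471, 2020.

\bibitem{LSZ} M.~Luby, A.~Sinclair, and D.~Zuckerman, ``Optimal speedup of Las Vegas algorithms,'' \emph{Inf. Process. Lett.}, vol.~47, no.~4, pp. 173--180, 1993.

\bibitem{ABFR} B.~Awerbuch, Y.~Bartal, A.~Fiat, and A.~Ros\'en, ``Competitive non-preemptive call control,'' in \emph{Proc. ACM-SIAM SODA}, 1994.

\bibitem{PSW} B.~Pittel, J.~Spencer, and N.~Wormald, ``Sudden emergence of a giant $k$-core in a random graph,'' \emph{J. Combin. Theory Ser. B}, vol.~67, no.~1, pp. 111--151, 1996.

\end{thebibliography}

\end{document}
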